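\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[paper=letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\median}{median}

\title{Low-Rank Circulant Covariance Estimation via Independent Rulers:\protect\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a $d\times d$ circulant covariance matrix $T$ from a few entries of each sample. The main theorem of Lawrence, Li, Musco, and Musco states that $\tilde O(k/\epsilon^2)$ samples, read in $\tilde O(\sqrt k)$ positions, give Frobenius error at most $\epsilon\norm{T}_F$ plus twice the error of the best rank-$k$ approximation. We show that this statement is false for every algorithm that chooses its positions in advance, including theirs: with so few entries, $\tilde\Omega(d)$ samples are needed.

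We then give a short, self-contained proof of a corrected theorem. It has the same error bound, reads $\tilde O(\sqrt k)$ entries, and uses $O(k/\epsilon^2+\rank T)$ samples. The added term is optimal up to logarithmic factors, and it can be dropped when $\tr T=O(\sqrt k\,\norm{T}_F)$. The positions are independent and uniformly random, and one second moment calculation takes the place of the hashing based sparse Fourier transform in the original argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $x^{(1)},\ldots,x^{(n)}$ be independent samples from a mean zero distribution $\mathcal D$ on $\R^d$. We wish to estimate the covariance matrix $T$ of $\mathcal D$ when it is \emph{circulant}, meaning that $T(a,b)$ depends only on $a-b$ modulo $d$. This is the on-grid case of Toeplitz covariance estimation, a basic task in array processing and spectrum sensing \cite{RATL16}. Following \cite{ELMM20}, we track two costs.

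\paragraph{Entry Sample Complexity.} This is the number $r$ of coordinates observed in each sample. The coordinates may be random, but they are chosen before any data is seen.

\paragraph{Vector Sample Complexity.} This is the number $n$ of samples.

\subsection{Sampling with Sparse Rulers}

A set of $r$ positions determines up to about $r^2$ differences, and each difference gives access to one diagonal of $T$. A \emph{sparse ruler} is a set of $O(\sqrt d)$ positions that realizes every difference. Eldar, Li, Musco, and Musco \cite{ELMM20} give finite sample bounds for estimators built on such sets. When $T$ is close to rank $k$, one can hope that about $k$ differences, and hence about $\sqrt k$ positions, are enough. Qiao and Pal \cite{QP17} achieve this when the dominant frequencies of $T$ are well separated.

\subsection{Earlier Bounds for Low-Rank Matrices}\label{sec:earlier}

Fix $1\le k\le d$ and $0<\epsilon<1$, and write $\tau=\min_{\rank B\le k}\norm{T-B}_F$. Lawrence, Li, Musco, and Musco state the following result, which has no separation assumption.\footnote{$\tilde O$ and $\tilde\Omega$ suppress factors polylogarithmic in $d$, $k$, and $1/\epsilon$. Statements of \cite{LLMM20} are numbered as in the arXiv version.}

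\begin{claim}[Theorem 1 of \cite{LLMM20}]
For every sub-Gaussian $\mathcal D$ with circulant covariance $T$, an algorithm with $r=\tilde O(\sqrt k)$ and $n=\tilde O(k/\epsilon^2)$ finds $\tilde T$ such that, with probability at least $2/3$,
\begin{equation}\label{eq:goal}
\norm{T-\tilde T}_F\le \epsilon\norm{T}_F+2\tau .
\end{equation}
\end{claim}

Their argument builds a ruler whose differences contain the positions queried by the sparse Fourier transform of Hassanieh, Indyk, Katabi, and Price \cite{HIKP12}. It then invokes the guarantee of that transform, which rests on flat filters, random hashing, and a frequency location procedure.

Later work treats general Toeplitz matrices with a larger polynomial dependence on $k$ \cite{KLMMS23,MS24}. In particular, Musco and Sheth \cite{MS24} estimate a Gaussian covariance from $\tilde O(k^4/\epsilon^2)$ samples and $\mathrm{poly}(k,\log(d/\epsilon))$ entries, with an error bound that involves $\tr T$. We know of no other proof of the Claim, and of no earlier correction to it.

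\subsection{Our Contributions}\label{sec:contributions}

The Claim cannot be proved as stated, because it is false. Take $k=1$ and $\epsilon=1/2$, and consider centered Gaussians with the circulant covariances
\[
I\qquad\text{and}\qquad I+\frac{12}{\sqrt d}\,\mathbf 1\mathbf 1^\top .
\]
These matrices are at Frobenius distance $12\sqrt d$. The errors that \eqref{eq:goal} permits for them are at most $2.5\sqrt d$ and $8.5\sqrt d$, so an algorithm achieving \eqref{eq:goal} tells them apart. However, the Kullback--Leibler divergence between its observations in the two cases is at most $36nr^2/d$, by the standard bound \eqref{eq:kl} below. For $n$ and $r$ polylogarithmic in $d$, this tends to zero, and no test succeeds with probability $2/3$.

The gap in \cite{LLMM20} is in Lemma 5. There, the guarantee of \cite{HIKP12} is applied to a vector $w$ that is noisy at the queried positions and exact elsewhere. This vector depends on the random choices of the transform, whereas the guarantee holds for an input fixed before those choices are made.

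Our main result keeps the error bound, the entry sample complexity, and the success probability of the Claim, and corrects the number of samples. In place of sub-Gaussianity it needs only
\begin{equation}\label{eq:moment}
\E\norm{x}_2^4\le\kappa\,(\tr T)^2\qquad\text{for }x\sim\mathcal D .
\end{equation}
By Cauchy--Schwarz, \eqref{eq:moment} holds if $\E x_a^4\le\kappa(\E x_a^2)^2$ for each coordinate $a$. So we may take $\kappa=3$ for Gaussians and $\kappa=O(1)$ for sub-Gaussian distributions.

\begin{theorem}[Corrected Circulant Covariance Estimation]\label{thm:main}
Let $\mathcal D$ have mean zero and circulant covariance $T\neq0$, and satisfy \eqref{eq:moment}. Algorithm \ref{alg:main} reads the same $O\big(\sqrt k\,\log\frac2\epsilon\,\log\frac{2d}{\epsilon}\big)$ entries of each of $n$ samples. With probability at least $2/3$, its output $\tilde T\in\R^{d\times d}$ satisfies
\begin{equation}\label{eq:main}
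\norm{T-\tilde T}_F\le\frac\epsilon2\norm{T}_F+\frac43\tau+12\sqrt{\frac\kappa n}\,\tr T .
\end{equation}
This implies \eqref{eq:goal} whenever $n\ge576\,\kappa\rho$, where
\begin{equation}\label{eq:rho}
\rho:=\left(\frac{\tr T}{\epsilon\norm{T}_F+\tau}\right)^2\le\max\left\{\frac{k}{\epsilon^2},\ \rank T\right\}.
\end{equation}
\end{theorem}

Thus all the bounds of the Claim hold for every $T$ with $\rho=\tilde O(k/\epsilon^2)$. This covers all matrices of rank $\tilde O(k/\epsilon^2)$, and matrices of any rank with $\tr T=\tilde O(\sqrt k)\norm{T}_F$. For an arbitrary circulant covariance, $O(k/\epsilon^2+d)$ samples suffice. Our second result shows that the extra term is necessary.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\epsilon\le1/20$, and let $D\ge k$ be a divisor of $d$, for example $D=d$. Suppose that an algorithm reads $r$ entries, chosen in advance, from each of $n$ samples. If it achieves \eqref{eq:goal} with probability at least $2/3$ for every centered Gaussian on $\R^d$ with circulant covariance of rank at most $D$, then
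\[
nr^2\ge kD/240^2 .
\]
\end{theorem}

With $r=\tilde O(\sqrt k)$, this forces $n=\tilde\Omega(D)$. For $\epsilon\le1/20$, the bounds of the Claim are therefore attainable for all circulant $T$ exactly when $d=\tilde O(k/\epsilon^2)$, and Theorem \ref{thm:main} attains them throughout that range.

\paragraph{Independent Marks in Place of Hashing.}
We draw two lists of $m=O(\sqrt k)$ uniformly random positions. The $m^2$ differences between the lists are pairwise independent, so they estimate each eigenvalue of $T$ with standard deviation at most $\norm{T}_F/m$. Keeping the $k$ largest estimates shrinks the error by a constant factor, until it reaches the level of $\tau$ and the sampling noise. We then repeat on the residual with new lists. The proof uses no sparse recovery theorem, only the inequalities of Markov and Hoeffding and the Eckart--Young theorem. It also works for every $d$, while the transform quoted in \cite{LLMM20} requires a power of two. The price is that each round estimates all $d$ eigenvalues, so our decoder does not run in sublinear time.

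\paragraph{Sources of the Ideas.}
The closest technique is that of Nakos, Song, and Wang \cite{NSW19}, who compute sparse Fourier transforms without filters by repeatedly estimating a residual from uniform samples and taking medians. Median estimates and repeated thresholding are standard in sparse recovery \cite{CCF02,BIR08,BD09}. Pairwise independent sampling of Fourier coefficients goes back to \cite{GL89,GGIMS02}, and pairs of independent random arrays are used in MIMO radar \cite{RHE14}. Our second moment calculation is a Fourier form of Hoeffding's variance decomposition for $U$-statistics \cite{Hoe48}. From \cite{MS24} we take the view of the whole sample covariance as one fixed perturbation of $T$, which avoids the dependence problem described above. The lower bound uses Assouad's method \cite{Tsy09}. Related lower bounds for partially observed Gaussians appear in \cite{Lou14,AKS18,CC26}.

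\section{Independent Rulers}\label{sec:rulers}

Index coordinates and frequencies by $\Z_d$, and let $\omega=e^{2\pi i/d}$. The Fourier vectors $v_f(a)=\omega^{fa}/\sqrt d$, for $f\in\Z_d$, form an orthonormal basis of $\C^d$.

\begin{definition}[Independent Ruler]\label{def:ruler}
An \emph{independent ruler} of order $m$ is a list $R=(a_1,\ldots,a_m;\,b_1,\ldots,b_m)$ of $2m$ independent uniform elements of $\Z_d$, called its \emph{marks}. For $W\in\C^{d\times d}$ and $f\in\Z_d$, put
\[
Y_f(R,W)=\frac{d}{m^2}\sum_{j=1}^m\sum_{l=1}^m W(a_j,b_l)\,\omega^{-f(a_j-b_l)} .
\]
\end{definition}

The next lemma says that if $v_f$ is nearly an eigenvector of $W$, then $Y_f$ is close to the eigenvalue. The factor $1/m^2$ is the reason that $O(\sqrt k)$ marks suffice.

\begin{lemma}\label{lem:moment}
Let $R$ be an independent ruler of order $m\ge2$. For every fixed Hermitian $W$, every $f\in\Z_d$, and every $\mu\in\R$,
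\[
\E\,|Y_f(R,W)-\mu|^2\le\norm{Wv_f-\mu v_f}_2^2+\frac{\norm{W}_F^2}{m^2}.
\]
\end{lemma}

\begin{proof}
Write $W=\sum_{g,h}w_{gh}v_gv_h^*$, so that $W(a,b)=\frac1d\sum_{g,h}w_{gh}\,\omega^{ga-hb}$. Substituting gives
\[
Y_f(R,W)=\sum_{g,h}w_{gh}\,\alpha_g\overline{\beta_h},
\qquad\text{where}\quad
\alpha_g=\frac1m\sum_{j}\omega^{(g-f)a_j},\quad
\beta_h=\frac1m\sum_{l}\omega^{(h-f)b_l}.
\]
The marks are independent and uniform, so $\E\,\alpha_g\overline{\alpha_{g'}}$ equals $0$ if $g\ne g'$, equals $1/m$ if $g=g'\ne f$, and equals $1$ if $g=g'=f$. The same holds for $\beta$, which is independent of $\alpha$. The products $\alpha_g\overline{\beta_h}$ are therefore orthogonal random variables, and $\alpha_f\overline{\beta_f}$ is the constant $1$. Since $|w_{fg}|=|w_{gf}|$,
\[
\E\,|Y_f(R,W)-\mu|^2=|w_{ff}-\mu|^2+\frac2m\sum_{g\ne f}|w_{gf}|^2+\frac1{m^2}\sum_{g\ne f,\,h\ne f}|w_{gh}|^2 .
\]
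As $2/m\le1$, the first two terms total at most $\norm{Wv_f-\mu v_f}_2^2$. The third is at most $\norm{W}_F^2/m^2$.
\end{proof}

\section{Analysis of the Estimator}\label{sec:analysis}

For $z\in\R^d$, let $C(z)=\sum_fz_fv_fv_f^*$ be the Hermitian circulant matrix with eigenvalues $z_f$, and note that $\norm{C(z)}_F=\norm{z}_2$. Let $H_k(z)$ keep $k$ entries of $z$ of largest magnitude and set the others to zero. It is a nearest $k$-sparse vector to $z$. Since $T$ is a circulant covariance, $T=C(\lambda)$ for a nonnegative vector $\lambda$, and the Eckart--Young theorem gives $\tau=\norm{\lambda-H_k(\lambda)}_2$.

Let $M=\frac1n\sum_{\ell=1}^nx^{(\ell)}(x^{(\ell)})^\top$ be the full sample covariance, and let $N=M-T$. Neither matrix depends on the rulers. Algorithm \ref{alg:main} uses $M(a,b)$ only when $a$ and $b$ are marks, so it reads the samples only at the marks.

\begin{algorithm}[h]
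\caption{Covariance estimation via independent rulers}\label{alg:main}
{\bf input}: samples $x^{(1)},\ldots,x^{(n)}\in\R^d$, rank $k$, accuracy $\epsilon$.\\
{\bf output}: a real symmetric circulant matrix $\tilde T$.
\begin{algorithmic}[1]
\State Set $m:=\lceil16\sqrt{2k}\,\rceil$ and $L:=\lceil\log_4(2/\epsilon)\rceil$. Let $J$ be the least odd integer with $J\ge8\ln(12dL)$.
\State Draw rulers $R_{s,j}$ of order $m$ as in Definition \ref{def:ruler}, independently for $1\le s\le L$ and $1\le j\le J$.
\State $z:=0$.
\For{$s=1,\ldots,L$}
\State $y_f:=z_f+\median_{1\le j\le J}\ \re Y_f\big(R_{s,j},\,M-C(z)\big)$ for every $f\in\Z_d$.
\State $z:=H_k(y)$.
\EndFor
\State \Return $\tilde T:=\re C(z)$, the entrywise real part.
\end{algorithmic}
\end{algorithm}

We first show that one round contracts the error.

\begin{lemma}\label{lem:round}
Fix the samples and the vector $z$ at the start of a round. With probability at least $1-de^{-J/8}$ over the rulers of that round, the new vector $z'=H_k(y)$ satisfies
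\[
\norm{\lambda-z'}_2\le\frac14\norm{\lambda-z}_2+\tau+\frac{17}4\norm{N}_F .
\]
\end{lemma}

\begin{proof}
Let $W=M-C(z)=C(\lambda-z)+N$. For $\mu=\lambda_f-z_f$ we have $Wv_f-\mu v_f=Nv_f$. By Lemma \ref{lem:moment}, each of the $J$ independent numbers $z_f+\re Y_f(R_{s,j},W)$ estimates $\lambda_f$ with mean squared error at most
\[
\sigma_f^2:=\norm{Nv_f}_2^2+\norm{W}_F^2/m^2 .
\]
By Markov's inequality, each is off by more than $2\sigma_f$ with probability at most $1/4$. By Hoeffding's inequality, half or more are that far off with probability at most $e^{-J/8}$. So with probability at least $1-de^{-J/8}$, we have $|y_f-\lambda_f|\le2\sigma_f$ for all $f$. Assume that this happens.

Let $\lambda'=H_k(\lambda)$, and let $U$ be the union of the supports of $z'$ and $\lambda'$. Let $u$ equal $y$ on $U$ and $\lambda$ off $U$. Since $\sum_f\norm{Nv_f}_2^2=\norm{N}_F^2$ and $|U|\le2k\le m^2/256$,
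\[
\norm{\lambda-u}_2\le2\Big(\sum_{f\in U}\sigma_f^2\Big)^{1/2}\le2\norm{N}_F+\frac18\norm{W}_F .
\]
By the choice of $z'$, we have $\norm{y-z'}_2\le\norm{y-\lambda'}_2$. Both $z'$ and $\lambda'$ vanish off $U$, so this inequality remains true with $u$ in place of $y$. Hence
\[
\norm{\lambda-z'}_2\le\norm{\lambda-u}_2+\norm{u-\lambda'}_2\le2\norm{\lambda-u}_2+\tau\le4\norm{N}_F+\frac14\norm{W}_F+\tau .
\]
Finally, $\norm{W}_F\le\norm{\lambda-z}_2+\norm{N}_F$.
\end{proof}

It remains to iterate the lemma and to bound $\norm{N}_F$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are at most $2mLJ$ marks, which gives the entry sample complexity. The rulers of each round are independent of the samples and of earlier rounds. So the bound of Lemma \ref{lem:round} holds in all $L$ rounds, except with probability at most $dLe^{-J/8}\le1/12$. The initial error is $\norm{\lambda}_2=\norm{T}_F$, and taking real parts cannot increase the distance to the real matrix $T$. Summing a geometric series, we find that the final $z$ satisfies
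\[
\norm{T-\tilde T}_F\le\norm{\lambda-z}_2\le4^{-L}\norm{T}_F+\frac43\Big(\tau+\frac{17}4\norm{N}_F\Big)\le\frac\epsilon2\norm{T}_F+\frac43\tau+6\norm{N}_F .
\]
The matrix $N$ is an average of $n$ independent copies of the mean zero matrix $xx^\top-T$, so
\[
\E\norm{N}_F^2=\frac1n\big(\E\norm{x}_2^4-\norm{T}_F^2\big)\le\frac\kappa n(\tr T)^2 .
\]
By Markov's inequality, $\norm{N}_F\le2\sqrt{\kappa/n}\,\tr T$ except with probability at most $1/4$. Since $1/12+1/4=1/3$, this proves \eqref{eq:main}.

If $n\ge576\kappa\rho$, the last term of \eqref{eq:main} is at most $\frac12(\epsilon\norm{T}_F+\tau)$, and \eqref{eq:goal} follows. For \eqref{eq:rho}, apply Cauchy--Schwarz separately to the $k$ largest eigenvalues and to the remaining nonzero ones:
\[
\tr T\le\frac{\sqrt k}{\epsilon}\cdot\epsilon\norm{T}_F+\sqrt{\rank T}\cdot\tau .\qedhere
\]
\end{proof}

\section{Lower Bound on the Number of Samples}\label{sec:lower}

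We finish by extending the counterexample of Section \ref{sec:contributions} from one hidden frequency to about $k$ of them. We use two standard facts. First, if $\Sigma\succeq I$ and $\Delta\succeq0$, and $\mu_j\ge0$ are the eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$, then
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathcal N(0,\Sigma+\Delta)\,\|\,\mathcal N(0,\Sigma)\big)=\frac12\sum_j\big(\mu_j-\ln(1+\mu_j)\big)\le\frac14\sum_j\mu_j^2\le\frac14\norm{\Delta}_F^2 ,
\end{equation}
and divergences add over independent samples. Second, by Pinsker's inequality, any test between two equally likely distributions with divergence at most $K$ errs with probability at least $\frac12(1-\sqrt{K/2})$ \cite[Chapter 2]{Tsy09}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose first that $D=d$. Set $q=\lceil k/2\rceil$ and $\gamma=60\sqrt{d/q}$. Let $P_0=v_0v_0^*$, and let $P_f=v_fv_f^*+v_{-f}v_{-f}^*$ for $1\le f<q$. These matrices involve $2q-1\le k\le d$ distinct frequencies. They are therefore real, circulant, mutually orthogonal projections, with entries at most $2/d$ in magnitude. Draw $\theta\in\{0,1\}^q$ uniformly, and run the algorithm on the centered Gaussian with covariance
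\[
T_\theta=I+\gamma\sum_{f=0}^{q-1}\theta_fP_f .
\]
Given the output $\tilde T$, let $\hat\theta\in\{0,1\}^q$ minimize $\norm{T_{\hat\theta}-\tilde T}_F$. Let $X$ be the number of bits in which $\hat\theta$ and $\theta$ differ. We bound $\E X$ from both sides.

The matrix $T_\theta-I$ has rank at most $k$, so $\tau\le\sqrt d$. Also $\norm{T_\theta}_F\le\sqrt d+\gamma\sqrt{2q}$. Whenever \eqref{eq:goal} holds, we thus have
\[
\gamma\sqrt X\le\norm{T_{\hat\theta}-T_\theta}_F\le2\norm{\tilde T-T_\theta}_F\le2\Big(3\sqrt d+\frac{\gamma\sqrt{2q}}{20}\Big)=\frac{1+\sqrt2}{10}\,\gamma\sqrt q\le\frac{\gamma\sqrt q}{4}.
\]
So $X\le q/16$ with probability at least $2/3$, and $\E X\le\frac23\cdot\frac q{16}+\frac13\cdot q=\frac{3q}8$.

Next fix $f$, and condition on the algorithm's random choices and on all bits other than $\theta_f$. The positions read are now fixed. The observed part of a sample has covariance $\Sigma+\theta_f\Delta$, where $\Sigma\succeq I$ and $\Delta$ is a principal submatrix of $\gamma P_f$ with at most $r$ rows. Hence $\Delta\succeq0$ and $\norm{\Delta}_F\le2\gamma r/d$. By \eqref{eq:kl}, the divergence between the observations under $\theta_f=1$ and $\theta_f=0$ is at most $n\gamma^2r^2/d^2\le7200\,nr^2/(kd)$. Applying the testing bound and summing over $f$, we get
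\[
\frac q2\left(1-60\sqrt{\frac{nr^2}{kd}}\right)\le\E X\le\frac{3q}8 ,
\]
which rearranges to $nr^2\ge kd/240^2$.

For general $D$, let $p=d/D$. Take a Gaussian vector in $\R^D$ with circulant covariance $S$, and concatenate $p$ identical copies of it. The result has a circulant covariance of rank at most $D$, made of $p^2$ blocks equal to $S$. Its nonzero eigenvalues are $p$ times those of $S$, so the right side of \eqref{eq:goal} is multiplied by $p$. By convexity, averaging the $p^2$ blocks of $\tilde T$ estimates $S$ with at most $1/p$ times the error of $\tilde T$. The algorithm therefore achieves \eqref{eq:goal} for all such Gaussians in dimension $D$, with the same $n$ and $r$, and the first case applies.
\end{proof}

\end{document}
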